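# Refining a Kept Sub-Tree Can Be Worse Than Executing It Blindly

Claude

*Autonomous unpublished manuscript*

## Abstract

After playing an action, an open loop tree-search agent can discard its tree, follow the remaining sub-tree blindly, or refine that sub-tree with simulations from the observed state. We ask whether refinement is at least as good as blind execution. Firstly, we show that it is not, even with an exact model and a budget tending to infinity. For every exploration constant and every fixed positive decay factor on the kept counts, there is a two-action problem where the blind plan earns at least $1-\varepsilon$ and refinement earns at most $\varepsilon$. Secondly, we find the exact worst case for one binary decision and any decay factor in $(0,1)$: a blind value $W$ becomes $W+(1-W)\ln(1-W)$. Finally, for one decision and a vanishing decay factor, we show that the number of samples that can safely be kept out of $n$ has a sharp threshold at $4C_p^2\ln n$, where $C_p$ is the exploration constant.

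## 1 Introduction

The nodes of an open loop search tree are action sequences, and their statistics average over the states that these sequences may reach. Lecarpentier et al. (2018) build such trees with Open Loop UCT (OLUCT), a variant of UCT (Kocsis and Szepesvári, 2006). They point out that a sub-tree recommends an action suited to a state distribution (*node-wise* optimal), which need not suit the observed state (*state-wise* optimal). Their algorithm OLTA therefore chooses at each step between following the sub-tree and building a new tree.

They set aside a third option because it saves no computation: keep the sub-tree and resume the search from the observed state. This option is used in real-time games, often after multiplying the old counts by a decay factor (Pepels et al., 2014; Soemers et al., 2016). Soemers et al. report significant gains for factors $0.4$, $0.6$ and $1$. Refinement looks harmless, since it starts from the blind plan and only adds correct simulations. We know of no analysis of its large-budget behaviour in stochastic problems. The guarantees of Kong and Indelman (2026), for instance, concern when a search can be skipped.

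The closest results are about bandits. UCB can miss abrupt changes (Garivier and Moulines, 2008), and an adversary can exploit the inertia of its averages (Mendelson and Tadmor, 2025). Adaptive sampling can also confound actions with time periods (Qin and Russo, 2022). We use these mechanisms, under two further constraints. The drift cannot be chosen freely, because the value of each plan is a martingale generated by the model that the agent simulates. Moreover, the algorithm has to lose to an agent that observes nothing.

We prove three results. (1) With or without decay, refinement guarantees no fraction of the value of the blind plan (Section 4.2). (2) A guarantee survives for a single binary decision, and with decay we determine it exactly (Section 4.3). (3) We find how many samples can be kept without losing state-wise optimality at a single decision (Section 4.4).

## 2 Background

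### 2.1 Markov Decision Process

We consider finite Markov Decision Processes with an exact generative model. An episode starts in $s_0$, lasts at most $H$ steps, and ends with one undiscounted reward in $[0,1]$. The available actions and the end of the episode depend only on the actions already played. The complete action sequences, or **plans**, are thus the leaves of a finite tree. The **blind value** $W$ is the largest expected reward of a plan from $s_0$.

Two classes of problems will be used. In a **stopping problem**, every step offers two actions: stop (action 1) and continue (action 2). In a **delayed choice**, steps $0,\dots,D-1$ are forced moves, and the episode ends with a choice among $K$ actions at step $D$.

### 2.2 Open Loop UCT

Each edge stores a count $N$ and a mean reward $\overline X$. At a node whose outgoing counts sum to $t$, an edge has index

$$B=\overline X+c\sqrt{\frac{\ln^+t}{N}},\qquad c=2C_p>0,$$

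where $\ln^+t=\ln\max(t,1)$, and $B=\infty$ if $N=0$. The second term is the *bonus*.

A simulation follows edges of maximal index from the root to a leaf and samples a reward $R$ for that plan. Every edge on the path is updated by $\overline X\leftarrow(N\overline X+R)/(N+1)$ and $N\leftarrow N+1$. As in Soemers et al. (2016), the whole path is stored. The recommended action is the root action with the highest $\overline X$. Ties are broken by any fixed rule.

## 3 ROLUCT (Refined Open Loop UCT)

### 3.1 Description

The algorithm has a budget $n$ and a decay factor $\lambda\in[0,1]$. At step $d=0,1,\dots$ it does the following.

1. Run $n$ simulations from the observed state $s_d$. We call this **search $d$**.
2. Play the recommended action and keep the sub-tree below it.
3. Multiply all counts by $\lambda$, leaving the means unchanged.

We write $J_n$ for its expected reward.

There are two natural points of comparison. Executing an optimal plan blindly, which is what Plain OLTA does with a large budget, earns $W$. Re-planning from scratch ($\lambda=0$) approaches open loop feedback control, which earns at least $W$ (Bertsekas, 2005, Section 6.2).

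### 3.2 Sources of Error

Suppose that a fair coin is tossed before a choice. After heads, actions 1 and 2 pay $1$ and $0.6$. After tails, both pay $0$. The first search stores means near $0.5$ and $0.3$.

Decay now enlarges the bonus of the rarely tried action 2. After heads, that action returns $0.6$, which beats the stored $0.5$, so action 1 is never tried again. The agent earns $0.3$ instead of $0.5$, although action 1 is optimal in every state.

Without decay we will use a second effect. When two indices are nearly equal, the more visited action has the smaller bonus and hence the higher mean. It can be recommended even if all its new rewards are zero.

## 4 Theoretical Analysis

We first control the sampling noise (Lemma 1) and the counts (Lemma 2), then formalize the coin example (Lemma 3). Theorems 1 and 2 make the errors accumulate over many decisions. Theorems 3 and 4 treat a single decision.

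The **value** of a simulation is the expected reward of its plan from the state in which the search is run. The **nominal mean** $\mu$ of an edge is computed like $\overline X$, with values in place of rewards. Until Section 4.4, $\lambda\in(0,1]$ is fixed.

### 4.1 Behaviour of a Node

**Lemma 1. Noise is negligible against the bonus.** *For every $\delta>0$ there is an $\omega$, independent of $n$ and $\lambda$, such that the following holds with probability at least $1-\delta$. For every search, edge and $k\ge1$, the total reward of the first $k$ simulations of that search through that edge is within $\omega\sqrt k(1+\ln k)^{1/4}$ of their total value. On this event, every edge with $N>0$ satisfies*

$$\overline X=\mu+O\!\left(\frac{(1+\ln^+N)^{1/4}}{\sqrt N}\right),\qquad B=\mu+(c+o(1))\sqrt{\frac{\ln t}{N}}\quad(t\to\infty).\tag{1}$$

*Proof.* A plan is selected without looking at the states of its own simulation. Rewards minus values are therefore martingale differences, each confined to a predictable interval of length one. The maximal Azuma–Hoeffding inequality states that their partial sums satisfy $P(\max_{k\le r}|Z_k|\ge u)\le2e^{-2u^2/r}$.

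A violation with $2^j\le k<2^{j+1}$ thus has probability at most $2\exp(-\omega^2\sqrt{1+j\ln2})$. The sum over $j$, edges and searches tends to zero as $\omega\to\infty$.

An edge pools at most $H$ searches, each contributing at most $\lambda^{-H}N$ simulations of weight at most one. This gives the first estimate in (1). The second follows from $N\le t$. ∎

From now on we argue on this event, let $n\to\infty$, and finally let $\delta\to0$. All estimates are uniform over the event. Constants may depend on the problem, $c$, $\omega$ and the fixed $\lambda$. We often use that $t\le Hn$, and that $B\ge\mu$ once $t$ exceeds a constant $t_0$.

**Lemma 2. Counts at a two-action node.** *Suppose that action $i$ is being selected, and let $i'$ be the other action.*

*(a) If $\mu_i\le\mu_{i'}-\Omega(1)$, then $N_i=O(1+\ln^+t)$.*

*(b) If $N_i\ge t/2\ge1$, then $N_{i'}=\Omega(\ln t)$.*

*Proof.* (a) For large $t$, we have $\mu_{i'}\le B_{i'}\le B_i\le\mu_i+2c\sqrt{\ln t/N_i}$. For bounded $t$, use $N_i\le t$.

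(b) We have $c\sqrt{\ln t/N_{i'}}\le B_{i'}\le B_i\le1+c$. ∎

**Lemma 3. Take-over after a decay.** *Let $\lambda<1$, and consider a two-action node that receives all the simulations of search $d\ge1$. Let $v$ be the nominal mean $\mu_1$ at the end of search $d-1$. Assume that:*

1. *search $d-1$ ends with $N_1=\Theta(n)$ and $N_2=\Theta(\ln n)$;*
2. *$\mu_1\ge v-o(1)$ held at the last selection of action 2 before search $d$;*
3. *for some $y\ge v+\Omega(1)$, at every time of search $d$, all but $O(\ln N_2)$ of the new simulations through action 2 have value $y$.*

*Then action 1 is never selected in search $d$, which ends with $\overline X_1=v+o(1)$ and $\overline X_2=y+o(1)$.*

*Proof.* Let $M$ and $\mu^0$ be the count and nominal mean of action 2 at the end of search $d-1$. At the selection in assumption 2, its count was at least $M-1$ and $B_2\ge B_1\ge v-o(1)$. That simulation moved $\mu_2$ by $O(1/M)$. Since $M=\Theta(\ln n)$, (1) gives

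$$\mu^0\ge v-(c+o(1))\sqrt{\ln n/M}.$$

After $k$ new simulations through action 2, we have $N_2=\lambda M+k$ and

$$N_2(\mu_2-v)\ge-(c+o(1))\lambda\sqrt{M\ln n}+k(y-v)-O(\ln N_2).$$

Now $\lambda\sqrt M\le\sqrt{\lambda N_2}$ and $\ln t\sim\ln n$, so

$$B_2-v\ge\big(c(1-\sqrt\lambda)-o(1)\big)\sqrt{\frac{\ln n}{N_2}}+\frac{k}{N_2}(y-v).$$

Either $k\ge N_2/2$ or $N_2\le2M=O(\ln n)$. In both cases $B_2\ge v+\Omega(1)$. As long as action 1 is not selected, $B_1=v+o(1)$. Hence it is never selected, and the final means follow from (1). ∎

### 4.2 Sequences of Decisions

**Theorem 1. Collapse with decay.** *Let $w\in(0,1)$, $m\ge1$ and $\varepsilon>0$. There is a stopping problem with $m+1$ steps, three states per step and $W=w$ such that, for all $c>0$ and all $\lambda\in(0,1)$,*

$$\limsup_{n\to\infty}J_n\le w^{m+1}+\varepsilon.$$

*Proof.* **Construction.** Put $u_d=we^{d\eta}$ and $p_d=we^{-2d\eta}$, where $\eta>0$ is small enough that $u_m<1$. The states are *open*, *closed* and *lost*, and $s_0$ is open.

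Continuing from open at step $d$ leads to these three states with probabilities $p_d$, $u_d-p_d$ and $1-u_d$. Continuing from another state leads to lost. Stopping at step $0$ pays $0$. Stopping later pays $0$ in the lost state and $1$ otherwise. An agent that continues at step $m$ is stopped automatically in the next state.

Call node $j$ the node reached by continuing $j$ times. From the open state at step $d<j$, the plan that stops at step $j$ has value

$$x_j(d)=p_d\cdots p_{j-2}\,u_{j-1},$$

with $x_{d+1}(d)=u_d$. This is strictly decreasing in $j$ and increasing in $d$, so $W=x_1(0)=w$. Moreover,

$$\frac{x_{j+1}(d)}{x_j(d-1)}=e^{\eta-2(j-d)\eta}\le e^{-\eta}\qquad(1\le d<j\le m).\tag{2}$$

**Induction.** Let $L_0=n$ and $L_{i+1}=\ln L_i$. Suppose that $s_0,\dots,s_d$ are open. We show that the agent continues at step $d$, and that search $d$ ends with the following properties.

* (A) At every node $j$ with $d<j\le m$, we have $N_1=\Theta(L_{j-d-1})$, $N_2=\Theta(L_{j-d})$ and $\mu_1=x_j(d)+o(1)$.
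* (B) If $d<m$, then $\mu_1=u_d+o(1)$ held at the last selection of action 2 at node $d+1$.

Consider a node $j>d$ during search $d$. There $\mu_2\le x_{j+1}(d)$. If $d=0$, then $\mu_1=x_j(0)$. If $d\ge1$, then $\mu_1\ge x_j(d-1)-o(1)$ by the previous (A), and (2) applies. In both cases $\mu_2\le\mu_1-\Omega(1)$. By the previous (A), any inherited counts satisfy $N_2=O(\ln t)$. Lemma 2(a) therefore gives, throughout the search,

$$N_2=O(1+\ln^+t)\quad\text{at every node }j>d.\tag{3}$$

Now consider the root. If $d=0$, Lemma 2(a) sends $n-O(\ln n)$ simulations through action 2, which is played. If $d\ge1$, apply Lemma 3 with $v=u_{d-1}+o(1)$ and $y=u_d$. Its first two assumptions are the previous (A) and (B). The third is (3) at node $d+1$, and is trivial if $d=m$. So action 2 receives all $n$ simulations and is played.

We prove (A) from the top down. Suppose that node $j$ ends the search with $t=\Theta(L_{j-d-1})$, as node $d+1$ does. It inherited a count $O(L_{j-d})$. By (3), all but $O(L_{j-d})$ of its count comes from new simulations through action 1. This gives the claims on $N_1$ and $\mu_1$. Lemma 2(b), applied at the last selection of action 1, and (3) give $N_2=\Theta(L_{j-d})$. This is the total count of node $j+1$, so the argument repeats.

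For (B), action 2 at node $d+1$ inherited a count $O(\ln\ln n)$ and ends with $\Theta(\ln n)$. It was therefore selected in this search. At its last selection, (3) forces $t\ge n^{\Omega(1)}$. The inherited count $O(\ln n)$ of action 1 was then negligible, which proves (B).

**Reward.** The agent never stops in the open state. It is paid only if it reaches the closed state or is never lost. Hence

$$\limsup_n J_n\le p_0\cdots p_{m-1}u_m+\sum_{d<m}(u_d-p_d),$$

and the right side tends to $w^{m+1}$ as $\eta\to0$. ∎

In this problem, stopping is state-wise optimal at every step after the first. The agent nevertheless keeps trading a sure reward of $1$ for another bet. The proof depends on the decay, so $\lambda=1$ needs a different construction.

**Theorem 2. Collapse without decay.** *Let $w\in(0,1)$, $m\ge1$ and $\varepsilon>0$. There is a stopping problem with $W=w$ such that, for $\lambda=1$ and all $c>0$,*

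$$\limsup_{n\to\infty}J_n\le w^{m+1}+\varepsilon.$$

*Proof.* **Construction.** Set $b_1=0$, $a_j=mb_j+1$, $b_{j+1}=b_j+8a_j+2$ and $H=b_{m+1}$. For $1\le j\le m$, block $j$ consists of steps $b_j,\dots,b_{j+1}-1$. It has $8a_j$ *waiting* steps, then one *bait* step, then *exit $j$*.

The state holds a vector $z\in[0,1]^{m+1}$. Stopping at exit $j$ pays $z_j$, and continuing at exit $m$ pays $z_{m+1}$. All other stops are *worthless* and pay $0$. Coordinate $j$ is dropped after exit $j$. For a small $\eta>0$, put $v_j=w-(j-1)\eta$. Block $j$ has the following states.

| State | $z_j$ | $z_{j+1}=\dots=z_{m+1}$ |
|---|---|---|
| waiting | $v_j$ | $v_j-\eta$ |
| bait | $v_j-2a_j\eta$ | $v_j+\eta$ |
| good exit | $1$ | $v_j+\eta$ |
| bad exit | $0$ | $v_j-2a_j\eta$ |

The episode starts in the first waiting state. The *intended* transitions go through the waiting states to the bait, then to the good exit with probability $w$ and to the bad exit otherwise. A good exit leads to the next block. After a bad exit, $z$ is frozen.

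For each intended transition, the current vector $z$ and the expected next vector $z'$ equal $w+O(\eta)$ in every remaining coordinate. We make that transition with probability $1-\sqrt\eta$. Otherwise we move to $z'+(z-z')/\sqrt\eta$ and freeze it. For small $\eta$, its coordinates lie in $[0,1]$. Each coordinate is now a martingale, so it equals the value of the corresponding plan. In particular $W=w$.

Consider a run in which all transitions so far were intended and all earlier exits were good. We show that the agent stops exactly when it meets a bad exit.

**Worthless stops.** A simulation through a non-exit node has value at least $3w/4$, unless it ends in a worthless stop. We claim that $N_1=O(1+\ln^+t)$ at such nodes, and argue from the deepest one up. If the claim holds below a node, (1) gives $\overline X_2\ge w/2$ once $N_2$ exceeds a constant. Since $\overline X_1=0$, action 1 is selected before that time only if $N_1\le N_2$. Afterwards it is selected only if $c\sqrt{\ln t/N_1}\ge w/2$. This proves the claim.

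Thus the agent continues at non-exit steps, and each search of block $j$ sends $n-O(\ln n)$ simulations to exit $j$. At that node, redefine $\mu_2$ by giving every simulation through action 2 the value $z_{j+1}$ of the state it starts from. This changes $\mu_2$ by $O((1+\ln N_2)/N_2)$, so (1) still holds.

We now work at exit $j$, with $a=a_j$ and $v=v_j$. Call $e_i=N_i(\mu_i-v)$ the *surplus* of action $i$. A surplus below $-\Omega(n)$ requires a count $\Omega(n)$, so

$$e_i\le-\Omega(n)\quad\Longrightarrow\quad B_i\le v-\Omega(1).\tag{4}$$

Before block $j$, the node received at most $b_jn\le(a-1)n$ simulations, with values in $[v,v+m\eta]$. Both surpluses therefore start the block in $[0,(a-1)\eta n]$.

**Waiting.** Here $e_1$ is constant, so $B_1\ge v$ when $t\ge t_0$. Each simulation through action 2 lowers $e_2$ by $\eta$. By (4), there are fewer than $an$ of them. Consequently, throughout the last two searches of the block,

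$$N_1\ge6an,\qquad N_2\le(a-1)n+an+2n\le3an.\tag{5}$$

In particular, the waiting steps end with $v\le\mu_1\le v+\eta/6$. Whenever $e_2$ was lowered, either $t<t_0$ or $B_2\ge v$. By (1), they also end with

$$e_2\ge-(c+o(1))\sqrt{N_2\ln n}.\tag{6}$$

**Bait.** Now $e_2$ and $N_2$ can only increase, so (6) persists and $B_2\ge v-o(\sqrt{\ln n/N_2})$. If $N_2<c^2\ln t$, we also have $B_2>1$. Hence $B_2\ge v-o(1)$ throughout the search.

Action 1 is therefore selected only while $e_1\ge-o(n)$, and $\mu_1$ stays above $v-o(1)$. Each such selection lowers $e_1$ by $2a\eta$, so there are at most $(\frac{a-1}{2a}+o(1))n$ of them. Thus action 2 receives at least $n/2$ simulations.

At the $\lceil n/4\rceil$-th of these, both bonuses are $o(1)$, so $\mu_2\ge\mu_1-o(1)$. From then on $\mu_1$ does not increase, while action 2 receives at least $n/4$ simulations of value $v+\eta\ge\mu_1+5\eta/6$. By (5), the search ends with

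$$\mu_2\ge\mu_1+\Omega(1).\tag{7}$$

**Good exit.** Action 2 still has value $v+\eta$, so (7) persists while action 1 is not selected. Both bonuses are $o(1)$. Hence action 1 is never selected, and the agent continues.

**Bad exit.** Put $r=v-2a\eta$. The search starts with $e_2\le a\eta n$, and each simulation through action 2 lowers $e_2$ by $2a\eta$. By (4), action 1 is selected at least once. At its last selection, $B_1\ge B_2$ and (5) give

$$\overline X_1-\overline X_2\ge c\sqrt{\ln t}\,\big(N_2^{-1/2}-N_1^{-1/2}\big)=\Omega\big(\sqrt{\ln n/n}\big).$$

At that time $\overline X_2>r$, because action 2 began the search with count at least $n/2$ and nominal mean at least $v-o(1)$.

This last selection changes $\overline X_1$ by $O(1/n)$. Since $z$ is frozen, every later reward is $r$ or $0$, so $\overline X_2$ never exceeds its value at that time. The agent therefore stops and receives $0$.

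**Reward.** The agent is paid only if a transition is unintended or all exits are good. Hence $\limsup_nJ_n\le H\sqrt\eta+w^m(w+\eta)$. Since $H$ does not depend on $\eta$, a small $\eta$ proves the theorem. ∎

This agent passes every exit that pays $1$ and takes the first that pays $0$.

In both theorems, take $w=1-\varepsilon/2$, then $m$ large, then $\eta$ small. The blind plan earns more than $1-\varepsilon$, while refinement earns at most $\varepsilon$ in the limit. Every transition then has an outcome of probability at least $1-\varepsilon$, so low stochasticity per step offers no protection.

### 4.3 A Single Binary Decision

**Theorem 3. Exact worst case.** *Let $w\in(0,1)$, $c>0$ and $h(w)=w+(1-w)\ln(1-w)$. For every $\lambda\in(0,1]$, every delayed choice with $K=2$ and $W=w$ satisfies*

$$\liminf_{n\to\infty}J_n\ge h(w).$$

*For every $\lambda\in(0,1)$, the infimum of the left side over these problems equals $h(w)$.*

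*Proof.* Let $x_i(d)$ be the value of action $i$ from $s_d$. The pair $x(d)=(x_1(d),x_2(d))$ is a martingale. Assume $x_1(0)=w$, and put $\underline x(d)=\min_{k\le d}x_1(k)$.

During search $d$, each $\mu_i$ moves monotonically towards $x_i(d)$, and $\mu_1\ge\underline x(d)$. Write $\mu_i(d)$ for its final value and $f_d=\min_i\mu_i(d)$. We say that action $i$ *leads* at step $d$ if $\mu_i(d)>f_d$.

In search $0$, by (1), action 2 is selected for large $t$ only if $N_2\le2N_1$. So $N_1=\Theta(n)$ from the end of that search on.

**Passing to a limit.** The range $[n^{1/4},n^{1/2}]$ contains unboundedly many disjoint intervals $[\Lambda/\ln n,\Lambda]$. We can thus choose $\Lambda=\Lambda_n$ so that, with probability tending to one, no search ends with $N_2$ in this interval. Add this condition to the event of Lemma 1. Let $\tau$ be the first search that ends with $N_2>\Lambda$, or $\infty$ if there is none.

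The states, the means $\mu_i(d)$, the time $\tau$ and the final action form a vector in a compact space. Take a subsequence along which $J_n$ tends to its lower limit and this vector converges in law. The transition rule of the states passes to the limit. So $x(d)$ remains a martingale for the filtration that also reveals $\mu_1(d)$, $\mu_2(d)$ and whether $\tau\le d$.

We check three properties for all limits of vectors arising on our event. Since $\delta$ is arbitrary, they hold almost surely under the limit law.

**(P1)** *If $\tau\le D$, then $x_2(\tau)=\mu_2(\tau)\ge\underline x(\tau)$, and an action $i$ leading at $\tau$ has $x_i(\tau)\ge f_\tau$.*

The count inherited by action 2 in search $\tau$ is negligible. At its last selection in that search, $x_2(\tau)+o(1)=\mu_2\ge\mu_1-o(1)$. If action 1 ends up leading, then $\mu_1$ increased afterwards, so $x_1(\tau)\ge\mu_1(\tau)$.

**(P2)** *For $d>\tau$ we have $f_d\le f_{d-1}$. If $f_d<f_{d-1}$, then no action leads at $d$ and both $x_i(d)\le f_d$. If neither mean changes, then $x_i(d)=\mu_i(d)$ for some $i$.*

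Both counts are $\Omega(n^{1/4})$, so $B_i=\mu_i+o(1)$. Only an edge of maximal index is updated. Hence $\min(B_1,B_2)$ can rise only through the growth of $\ln t$, by a total of $O(\sqrt{\ln n}/n^{1/8})$. This proves the first claim.

If $\mu_i(d)=f_d<f_{d-1}$, consider the last selection of $i$. The other mean was then at most $f_d+o(1)$. Both means are thus decreasing in this search, and both end at $f_d$. For the last claim, take an action that receives at least $n/2$ simulations.

**(P3)** *If $\tau\ge D$, the action played has value at least $\underline x(D)$.*

By (P1), we may assume that $\tau=\infty$ and action 2 is played. Let $N'\le\sqrt n$ and $\mu'$ be its count and nominal mean at the last selection of action 1. By (1), the final $\overline X_1$ satisfies

$$\mu'\le\overline X_1-\tfrac c2\sqrt{\ln n/N'}.$$

In particular $N'=\Omega(\ln n)$. At the end $\overline X_2\ge\overline X_1$, so $\mu_2\ge\overline X_1-o(\sqrt{\ln n/N'})>\mu'$. Thus $\mu_2$ increased, and $x_2(D)\ge\mu_2\ge\mu_1-o(1)$.

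**A potential.** For $\tau\le d\le D$, define the affine function

$$\Phi_d(x)=f_d(x_1+x_2-f_d)+(1-f_d)\sum_i(x_i-f_d)\,\mathbf 1\{i\text{ leads at }d\}.$$

By (P1), $\Phi_\tau(x(\tau))\ge\underline x(\tau)x_1(\tau)$. For $d>\tau$, we claim that

$$\Phi_d(x(d))\ge\Phi_{d-1}(x(d)).\tag{8}$$

If $f_d=f_{d-1}$, an action that gains the lead has $x_i(d)\ge f_d$, and one that loses it has $x_i(d)\le f_d$. If $f_d<f_{d-1}$, then by (P2) any leader term that disappears is nonpositive. Moreover, $f\mapsto f(x_1(d)+x_2(d)-f)$ is then nonincreasing for $f\ge f_d$. This proves (8).

When $\tau<D$, the action played has value at least $\Phi_{D-1}(x(D))$. To see this, write $x=x(D)$ and $f=f_D$, and let $i'$ be the action other than $i$. There are four cases.

* Action $i$ leads at $D$. It is played, and $\Phi_D(x)=x_i-f+fx_{i'}\le x_i$. Apply (8).
* We have $f_D<f_{D-1}$. Both $x_i\le f$, so $\Phi_D(x)\le\min(x_1,x_2)$. Apply (8).
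* Neither case holds, and $i$ led at $D-1$. Then $x_i\le f$, so $\Phi_{D-1}(x)=x_i-f+fx_{i'}\le\min(x_1,x_2)$.
* Otherwise both means stayed at $f$. Some $x_i=f$, so $\Phi_{D-1}(x)=fx_{i'}\le\min(x_1,x_2)$.

Since $\Phi_{d-1}$ is affine and known at step $d-1$, (8) makes $\Phi_d(x(d))$ a submartingale from time $\tau$ on. Together with (P3), this gives

$$\liminf_nJ_n\ge\mathbb E[\underline x(\sigma)x_1(\sigma)],\qquad\sigma=\min(\tau,D).$$

We finish with a function of the type introduced by Azéma and Yor (1979), namely $F(x,f)=f+(1-x)\ln(1-f)$. It is affine in $x$ and nonincreasing in $f$ for $f\ge x$. So $F(x_1(d),\underline x(d))$ is a submartingale starting at $h(w)$. As $F(x,f)\le fx$, optional stopping proves the lower bound.

**Sharpness.** Let $\lambda<1$. We use a discrete version of the extremal martingale of Dubins and Gilat (1978). Fix $m\ge1$ and $0<\eta<1-w$, and choose $T$ with $\lambda^T<\eta/2$. Put $D=mT$ and $v_j=w(1-j/m)$.

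The state starts at level $0$ and spends $T$ steps at each level $j<m$ that it reaches. It then *wins* with probability $(v_j-v_{j+1})/(1-v_{j+1})$, and otherwise moves to level $j+1$. After a win from level $j$, the state is frozen and the two actions pay $1$ and $v_j+\eta$. At level $m$, both pay $0$. At level $j$ we have $x_1=v_j$ and $x_2\le(w+\eta)v_j$, so $W=w$.

Consider a search at a level $j<m$. If action 2 inherits a count $O(\ln n)$, a large constant times $\ln n$ new simulations bring its index below $v_j\le B_1$. By induction and Lemma 2(b), every such search ends with $N_2=\Theta(\ln n)$. The mean $\mu_1$ is nonincreasing, and at the end of level $j$ it is at most $v_j+\lambda^T+o(1)$.

After a win, Lemma 3 therefore applies with $y=v_j+\eta$. In any later search, both counts are $\Theta(n)$ and action 2 keeps its advantage. So action 2 is played.

Level $j$ is reached with probability $(1-w)/(1-v_j)$. Hence

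$$\lim_nJ_n=(1-w)\sum_{j<m}\frac{(v_j+\eta)(v_j-v_{j+1})}{(1-v_j)(1-v_{j+1})}.$$

As $m\to\infty$ and $\eta\to0$, this tends to $(1-w)\int_0^w v(1-v)^{-2}\,dv=h(w)$. ∎

One decision can thus reduce a blind value of $0.5$ to about $0.153$. This worst case is the same for all $c>0$ and all $\lambda\in(0,1)$.

For $\lambda=1$ we determine it only within a factor of two. It is at least $h(w)\ge w^2/2$. It is at most $w^2$, by the proof of Theorem 2 with $m=1$ and the worthless stops removed.

### 4.4 Number of Kept Samples

We now let the decay factor depend on the budget. The kept part of one search has weight $\lambda_nn$.

**Theorem 4. Retention threshold.** *Suppose that $\lambda_n\to0$ and $\lambda_nn/\ln n\to\rho\in[0,\infty]$.*

*(a) If $\rho\le c^2=4C_p^2$, then in every delayed choice the action played is state-wise optimal with probability tending to one.*

*(b) If $\rho>c^2$, there is a delayed choice with $K=2$ and $D=1$ for which $\lim_nJ_n<W$.*

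*Proof.* (a) The last search inherits a total count of at most $\lambda_nn/(1-\lambda_n)\le(c^2+o(1))\ln n$. We treat the inherited means as arbitrary numbers in $[0,1]$, and apply Lemma 1 only to the new simulations.

Let $x^*$ be the best value in $s_D$. We may assume that some action is suboptimal. Choose $v<x^*$ above all suboptimal values, so that $0<v<1$.

An optimal action with inherited count $N^0$ and current count $N>0$ has $N^0\le\sqrt{N^0N}\le(c+o(1))\sqrt{N\ln n}$. Once $t\ge n/\ln n$,

$$N(B-v)\ge-vN^0+(c-o(1))\sqrt{N\ln n}\ge0.$$

A suboptimal action has $B<v$ when its count exceeds $A\ln n$, for a large constant $A$. Suboptimal actions thus receive $o(n)$ simulations, and some optimal action ends with count $\Omega(n)$ and mean $x^*+o(1)$.

At the last selection of that action, every suboptimal action has $B\le x^*+o(1)$, hence count $\Omega(\ln n)$. Its mean is at most $x^*-\Omega(1)$. This follows from the size of its bonus if its count is at most $A\ln n$, and from $B<v$ otherwise. Its later simulations have value below $v$, and their noise moves its mean by $o(1)$. It is therefore not recommended.

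(b) Choose $w,y\in(0,1)$ with $w+c/\sqrt\rho<y$. With probability $w$, the state $s_1$ is a win in which the actions pay $1$ and $y$. Otherwise both pay $0$.

Search $0$ involves no decay. By Lemma 2(a), it ends with $N_2=O(\ln n)$ and $\overline X_1=w+o(1)$. After a win, as long as action 1 is not selected,

$$B_1\le w+c/\sqrt\rho+o(1)<y.$$

Action 2 inherits a count $N^0=O(\lambda_n\ln n)$. Since

$$\lambda_n\ln n=\lambda_n\ln(\lambda_nn)+\lambda_n\ln(1/\lambda_n)=o(\ln(\lambda_nn)),$$

we have $N^0\le c^2\ln t$ throughout search $1$. Its new rewards all equal $y$, so

$$N_2(B_2-y)\ge-N^0+c\sqrt{N_2\ln t}\ge0.$$

Action 2 receives every simulation and is played. Hence $J_n\to wy<w=W$. ∎

## 5 Conclusion

Resuming OLUCT in a kept sub-tree can destroy almost all the value of a good plan, and no fixed positive decay factor prevents this. The actions end up being compared on samples drawn from different states. For one binary decision with decay, the worst case is exactly $W+(1-W)\ln(1-W)$. With a vanishing decay factor, state-wise optimality in all delayed choices allows only about $4C_p^2\ln n$ kept samples. These results give a reason beyond computational cost for OLTA's choice to either follow a sub-tree or discard it.

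Our statements are asymptotic and concern worst cases, and the budgets needed by the proofs grow very quickly with $m$. They do not contradict the gains measured in games at small budgets. We leave open the exact worst case of one binary decision for $\lambda=1$, and the retention threshold for trees with several decisions.
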